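\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\para}[1]{\smallskip\noindent{\sl #1.}}

\title{The Throughput of Token Forwarding in Dynamic Networks\\ with a Strong Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a long stream of $k$ tokens can be spread to the $n$
nodes of a dynamic network by storing and forwarding alone.  In each
round every node broadcasts one token, and an adversary who has seen
these choices picks a connected communication graph.  Dutta,
Pandurangan, Rajaraman, and Sun proved that for $k \le n$ this takes
$\Omega(n/\log n)$ rounds per token.  Their argument and its
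extensions fade as $k$ grows, and they leave open whether forwarding
has lower throughput than network coding at all.

We show that, as $k \to \infty$, the optimal number of rounds per
token is between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n)$.  More
generally, we give a deterministic centralized algorithm that takes
$O(nk/\log k + k\sqrt n)$ rounds.  It is optimal within a constant
factor for $n \le k \le 2^{\sqrt n}$, and within $O(\log n)$ for all
larger $k$.  The lower bound comes from a new, explicit adversary
built on tournaments.  It holds even if a single source may apply an
erasure code, and in that model we obtain
$\Omega(n + k\sqrt n/\log n)$ and, by a centralized algorithm,
$O(n + k\sqrt n\log n)$ rounds for every $k$.  Finally, with two tokens
per message, centralized forwarding needs only $O(\log^6 n)$ rounds
per token once $k \ge 2^n$.  Doubling the bandwidth thus multiplies the
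throughput by nearly $\sqrt n$.
\end{abstract}

\section{Introduction}
The links of a wireless, mobile, or peer-to-peer network may change
faster than a protocol can learn them.  Kuhn, Lynch, and
Oshman~\cite{klo} proposed a worst-case model for such networks.  The
$n$ nodes are fixed, each node chooses its broadcast without knowing
who will hear it, and an adversary supplies a new connected graph in
every round.  The basic task is {\em $k$-gossip}: deliver each of $k$
tokens to every node.

A central question about this model is how much is lost by algorithms
that only store and forward tokens.  Network coding solves $k$-gossip
in $O(n+k)$ rounds when messages have room for the coding
coefficients~\cite{haeupler,hkarger}.  Flooding the tokens one at a
time takes $O(nk)$ rounds, and Dutta, Pandurangan, Rajaraman, and
Sun~\cite{dprs} showed that for $k \le n$ no forwarding algorithm beats
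flooding by more than a logarithmic factor.

Coding and routing are usually compared by their {\em throughput},
the number of tokens delivered per round as $k \to \infty$.  For this
measure the question has remained open.  The method of~\cite{dprs}
takes a union bound over tokens, and for general $k$ it gives
$\Omega(n/\log(nk))$ rounds per token~\cite{hkuhn}, which tends to
zero.  As far as we know, the amortized cost of forwarding could have
been anything from a constant to $n$.  In this paper we show that it is
$\sqrt n$, up to a logarithmic factor.

\subsection{Our results}
Unless we say otherwise, the adversary is {\em strong}: it sees the
broadcasts of a round before it chooses the graph.  Our lower bounds
hold for centralized randomized algorithms, with all tokens starting
at one node.  Our algorithms are centralized and online.  The main
result is the following pair of bounds.
\begin{itemize}
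\item
Every token-forwarding algorithm needs $\Omega(k\sqrt n/\log n)$
rounds, however large $k$ is (Theorem~\ref{thm:lower}).
\item
A deterministic polynomial-time token-forwarding algorithm solves
$k$-gossip in $O(nk/\log k + k\sqrt n)$ rounds from any initial
distribution (Theorem~\ref{thm:upper}).
\end{itemize}
The throughput advantage of network coding in this model is therefore
$\sqrt n$, within a logarithmic factor.  Together with the bound
$\Omega(nk/\log(nk))$, these results describe the complexity for all
$k \ge n$.  The cost per token is $\Theta(n/\log k)$ until $k$ reaches
$2^{\sqrt n}$, and from then on it stays between
$\Omega(\sqrt n/\log n)$ and $O(\sqrt n)$.

A natural compromise between coding and forwarding is to let a single
source apply an erasure code while the other nodes only forward.
Haeupler and Kuhn~\cite{hkuhn} proved a lower bound of
$\Omega(n + k(n/\log(nk))^{1/3})$ for this approach, and we know of no
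earlier upper bound below $O(nk)$.  We determine the exponent.  Here
$k$ need not be large.
\begin{itemize}
\item
With coding at the source, $\Omega(n + k\sqrt n/\log n)$ rounds are
necessary and $O(n + k\sqrt n\log n)$ rounds suffice, for all $n$ and
$k$ (Theorems~\ref{thm:lower} and~\ref{thm:coded}).
\end{itemize}
Thus a source code removes the need for exponentially many tokens, but
not the factor $\sqrt n$.  That factor turns out to depend on each
message carrying just one token.
\begin{itemize}
\item
With two tokens per message, deterministic forwarding takes
$O((nk/\log k + k)\log^6 n)$ rounds, which is optimal up to a factor
polylogarithmic in $n$ (Theorems~\ref{thm:two} and~\ref{thm:random}).
The same upper bound holds with one token per message if the network
is $2$-interval connected, and it holds in expectation if the
adversary cannot see the coins of the current round
(Corollary~\ref{cor:variants}).
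\end{itemize}
The last statement settles, up to polylogarithmic factors, the
amortized form of the question on weak adversaries raised
in~\cite{dprs}.  It gives nothing new in their range $k \le n$.  For
$k \ge n^2$, Theorems~\ref{thm:upper} and~\ref{thm:two} also hold for
distributed algorithms, provided that the nodes are numbered, know $n$
and the initial distribution, and may attach $\mathrm{poly}(n)$ bits
of control information to each message (Corollary~\ref{cor:dist}).

\subsection{Related work}
The model, the $O(nk)$ algorithm, and the first lower bounds are due
to~\cite{klo}.  The $\Omega(nk/\log n)$ bound of~\cite{dprs} (see
also~\cite{dprsv}) gives every node a random set of tokens and shows
that all {\em half-empty configurations}\/ are then small.  The work
closest to ours is that of Haeupler and Kuhn~\cite{hkuhn}, who extend
this argument to larger messages, stronger connectivity, partial
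dissemination, and source coding.  Ahmadi et al.~\cite{akkmp} adapt it
to message complexity.  All these proofs rely on random token sets,
and the resulting time bounds per token vanish as $k$ grows.  Faster
centralized forwarding was known in the offline
setting~\cite{dprs,dprsv} and against oblivious
adversaries~\cite{aalpr}.

In static networks with a capacity on each directed link, coding does
not improve broadcast throughput, by Edmonds' branching
theorem~\cite{edmonds}.  Emdin, Guerraoui, and Paramonov~\cite{egp}
recently showed that in static undirected networks it improves
broadcast completion time by at most $O(\log n)$.

We build on several known ideas.  Lemma~\ref{lem:tournament} is a
classical fact about tournaments~\cite{erdos}.  Our priority rounds use
the rule of forwarding the first token in a common order, as
in~\cite{klo}, and our shift rounds are close to the centralized load
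balancing of Augustine et al.~\cite{aalpr}.  The two-token algorithm
uses backpressure with a quadratic potential~\cite{te,al}.  It keeps
one queue for each set of nodes, as has been done for broadcast in
non-adversarial networks~\cite{mtgr,spm}.  What is new there is the
proof that the nodes can choose broadcasts that lower the potential in
every connected graph.

\section{Model and problem statement}
\label{sec:model}
This section defines the problem, the adversaries, and the algorithms
that we consider.  Throughout, $n, k \ge 2$, $\log$ is to base $2$, and
$S + v$ stands for $S \cup \{v\}$.

\para{The $k$-gossip problem}
There is a set $V$ of $n$ nodes, and each of $k$ tokens is initially
held by at least one node.  Every node must come to hold every token.
We do not assume $k \le n$.  In the {\em single-source}\/ case, a node
$s$ starts with all the tokens and the other nodes start with none.

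\para{The online model}
In each round every node chooses at most $b$ of the tokens that it
holds, where $b = 1$ unless stated otherwise.  The {\em strong
adversary}\/ sees these choices and picks a connected undirected graph
on $V$.  Each node then receives the tokens chosen by its neighbors,
and keeps them.  The {\em weak adversary}\/ knows the whole past, but
not the coins tossed in the current round.  A network is {\em
$2$-interval connected}\/ if the graphs of any two consecutive rounds
share a connected spanning subgraph.

\para{Token-forwarding algorithms}
A {\em centralized}\/ algorithm makes the choices of all nodes, knowing
the initial distribution and the graphs of the earlier rounds.  The
{\em progress}\/ of a sequence of rounds is the number of pairs $(v,x)$
such that node $v$ first obtains token $x$ during these rounds.  To
{\em flood}\/ a token is to let all its holders broadcast it until
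everyone has it; each such round makes progress at least $1$.  The
optimal worst-case number of rounds is subadditive in $k$, so the
number of rounds per token has a limit.  Its inverse is the {\em
throughput}.

\para{Source coding}
As in~\cite{hkuhn}, the source $s$ holds an unlimited supply of
distinct tokens, the other nodes start with none, and every node must
collect some $k$ distinct tokens.  The tokens represent the symbols of
an erasure code, any $k$ of which determine the message.  A
single-source algorithm for $k$-gossip is in particular an algorithm
for this problem.

\smallskip
Besides Chernoff bounds we use two standard facts.  A family of sets
{\em shatters}\/ $Y$ if every subset of $Y$ is the intersection of $Y$
with a member of the family.  By the Sauer--Shelah
lemma~\cite{sauer,shelah}, a family of subsets of a $t$-element set
that shatters no set of more than $d$ elements has at most $(t+1)^d$
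members.  By Hoeffding's inequality~\cite{hoeffding}, if
$Z \subseteq Y$ and $Y'$ is a uniformly random $h$-element subset of
$Y$, then $|Z \cap Y'|/h \ge |Z|/|Y| + \eta$ with probability at most
$e^{-2\eta^2 h}$, for any $\eta > 0$.

\section{Lower bounds for online token-forwarding algorithms}
\label{sec:lower}
In this section we prove the $\Omega(k\sqrt n/\log n)$ bound.  We work
in the source coding model, and we even allow a node that has collected
$k$ tokens to decode and then broadcast any token it likes.  The
adversary relies on the following fact.

\begin{lemma}
\label{lem:tournament}
Every tournament on $p$ vertices has a set $Z$ of at most $\log(p+1)$
vertices such that every vertex outside $Z$ has an arc into $Z$.
\end{lemma}
\begin{proof}
Some vertex has in-degree at least $(p-1)/2$.  Put it in $Z$, and
delete it and its in-neighbors.  The number $p'$ of remaining vertices
satisfies $p' + 1 \le (p+1)/2$, and we continue by induction.
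\end{proof}

\noindent{\em Adversary:}
Let $q$ be the largest integer with $\binom q2 \le n-1$, so that
$q \ge \sqrt n$.  Take $q$ {\em colors}, and name $\binom q2$ of the
nodes other than $s$ by the unordered pairs $ac$ of distinct colors.
The adversary paints tokens.  A token starts with no color, may
acquire several, and never loses one.  The {\em load}\/ of a color is
the number of tokens that have it.  A color is {\em live}\/ if its load
is less than $k/2$, and node $ac$ is live if both $a$ and $c$ are.  The
adversary maintains the invariant
\begin{equation}
\label{eq:inv}
\text{every token held by a live node $ac$ has color $a$ or color $c$.}
\end{equation}
In particular, a live node holds fewer than $k$ tokens, so it can only
forward.

Consider a round that starts with at least two live colors.
By~\eqref{eq:inv}, we can assign each live node to one of its two
colors so that the token it broadcasts has that color.  A silent node
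is assigned to either one.  Let $P_a$ be the set of nodes assigned to
$a$.  Draw the arc $a \to c$ if $ac \in P_a$.  This defines a
tournament on the live colors; let $Z$ be the set given by
Lemma~\ref{lem:tournament}.  Every nonempty $P_a$ contains a node with
a color in $Z$.  Indeed, if $a \in Z$ then any node of $P_a$ will do,
and otherwise $az \in P_a$ for some $z \in Z$.  Fix such a node and
call it the {\em port}\/ of $P_a$.

The adversary joins the nodes of each $P_a$ in a line.  It joins $s$ to
all the ports and to all the other nodes that are not live, including
the unnamed ones.  The resulting graph is a spanning tree.  Finally, it
paints the token broadcast by $s$, if any, with all the colors in $Z$.

\begin{lemma}
\label{lem:invariant}
Such a round preserves~\eqref{eq:inv} and raises the total load by at
most $\log(q+1)$.
\end{lemma}
\begin{proof}
Loads never decrease, so a node that is live after the round was live
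before it and lies in some $P_a$.  One of its colors is $a$, and its
neighbors in $P_a$ send it tokens of color $a$.  It has another
neighbor only if it is a port.  In that case it also receives the token
of $s$, which has just been painted with one of its colors.  Only one
token is painted, and $|Z| \le \log(q+1)$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Against a strong adversary, every single-source token-forwarding
algorithm needs $\Omega(n + k\sqrt n/\log n)$ rounds.  This holds even
with source coding, and even if nodes that have decoded may act as
sources.
\end{theorem}
\begin{proof}
While two colors are live, some node holds fewer than $k$ tokens.  So
the algorithm cannot finish before the total load reaches $(q-1)k/2$.
By Lemma~\ref{lem:invariant}, in every execution this takes at least
\[ \frac{(q-1)k}{2\log(q+1)} = \Omega\left(\frac{k\sqrt n}{\log n}\right) \]
rounds.  A static line with $s$ at one end forces $n-1$ rounds.
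\end{proof}

Unnamed nodes are only ever adjacent to $s$.  Hence, if some $f \ge 2$
nodes other than $s$ are restricted to forwarding, then
$\Omega(k\sqrt f/\log f)$ rounds are needed even if all the other nodes
use network coding.

For smaller $k$, and without source coding, the method of~\cite{dprs}
gives more.  The next theorem is essentially in~\cite{dprs,hkuhn}.  We
include a proof because those papers take $k$ to be at most polynomial
in $n$.

\begin{theorem}
\label{thm:random}
Against a strong adversary, single-source $k$-gossip by token
forwarding needs $\Omega(nk/\log(nk))$ rounds if $b = 1$, and
$\Omega(k + nk/(\log(nk)\log^2 n))$ rounds if $b = 2$.
\end{theorem}
\begin{proof}
The source must broadcast every token, which takes $k/b$ rounds.  For
the other terms we may assume that $nk$ is large.  Mark each pair
$(v,x)$ independently with probability $1/32$.  Say that $v$ {\em
lacks}\/ $x$ if $(v,x)$ is marked and $v$ does not hold $x$.  With
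probability at least $3/4$ there are at least $(n-1)k/64$ lacking pairs
at the start.  Call an edge {\em free}\/ in a round if neither end
lacks a token broadcast by the other.  The adversary takes all the free
edges, picks a set $A$ with one node from each resulting component, and
joins $A$ in a line.  At most $2b|A|$ lacking pairs disappear, so it
suffices to bound $|A|$.  Let $l = \lceil 400\ln(nk)\rceil$.

Let $b = 1$.  The nodes of $A$ broadcast distinct tokens, and at most
one of them is silent.  If $|A| > l$, there are distinct nodes
$v_1,\dots,v_l$ and distinct tokens $x_1,\dots,x_l$ such that
$(v_i,x_j)$ or $(v_j,x_i)$ is marked for all $i \ne j$.  Such sequences
exist with probability at most $(nk)^l 16^{-\binom l2} < 1/4$.  So for
a suitable marking $|A| \le l$ in all rounds.

Let $b = 2$ and $g = \lceil 400\ln n\rceil$.  Call a token {\em
scarce}\/ for a set of $a$ nodes if it is marked at $a/16$ or more of
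them.  This has probability at most $e^{-a/96}$.  Since
$\sum_{a \ge l} n^a k^g e^{-ag/96} \le \sum_{a \ge l} n^{-2a} < 1/4$,
we may assume that every set of at least $l$ nodes has fewer than $g$
scarce tokens.  Suppose that $|A| \ge (8g)^2 l$, and let $I_v$ be the
set broadcast by $v$.  While some token lies in $I_v$ for at least a
$1/(8g)$ fraction of the nodes $v \in A$, keep only these nodes in $A$
and delete the token from their sets.  This happens at most twice, so
afterwards $|A| \ge l$.

The remaining nodes all hold the deleted tokens, and no two of them
span a free edge.  So for at least $\binom{|A|}2$ ordered pairs $(u,v)$
in $A$, some token of $I_u$ is marked at $v$.  But at most $|A|/8$ sets
$I_u$ contain a token scarce for $A$, and every other $u$ is the first
node of at most $|A|/8$ such pairs.  The number of pairs is thus at
most $|A|^2/4$, a contradiction.  Hence $|A| = O(\log(nk)\log^2 n)$.
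\end{proof}

\section{High-throughput online token-forwarding algorithms}
\label{sec:upper}
In this section we give three algorithms: for plain forwarding in
Section~\ref{sec:plain}, for source coding in Section~\ref{sec:coded},
and for two tokens per message in Section~\ref{sec:two}.  They are
built from two kinds of rounds that succeed in every connected graph.

\smallskip\noindent{\em Ladders and matchings:}
A {\em ladder}\/ of length $g$ is a sequence of pairs
$(v_1,x_1),\dots,(v_g,x_g)$ in which node $v_i$ holds token $x_i$ and
none of $x_1,\dots,x_{i-1}$.  It is an ordered form of the half-empty
configurations of~\cite{dprs}.  A {\em matching}\/ is a set of pairs
$(v,x)$, with distinct nodes and distinct tokens, in which $v$ holds
$x$.

\begin{lemma}[Priority round]
\label{lem:priority}
Let $W \subseteq V$, and suppose that every node outside $W$ holds a
token that no node of $W$ holds.  Given a ladder of length $g$ with
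nodes in $W$, one round suffices to make progress at least $g-1$ at the
nodes of $W$.  In particular this applies to $W = V$.
\end{lemma}
\begin{proof}
Put the nodes outside $W$ in class $0$, and let each broadcast a token
not held in $W$.  Put $v \in W$ in class $i$ if $x_i$ is the first
token of the ladder that it holds, and let it broadcast $x_i$.  The
rest of $W$ forms class $g+1$ and is silent.  Classes $1,\dots,g$ are
nonempty.  Contract each class in the adversary's graph and take a
spanning tree, which has at least $g-1$ edges.  Along each of them, the
node in the higher class receives a new token.  Two tree edges with the
same receiver come from different classes, so they carry different
tokens.
\end{proof}

\begin{lemma}[Shift round]
\label{lem:shift}
Suppose that $Y \subsetneq V$ contains all the nodes of a matching and
some unmatched node.  Suppose that each node outside $Y$ holds an
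unmatched token, called its {\em spare}.  After one round there is a
matching with one more pair, whose nodes lie in $Y$ and whose tokens
are the old ones and one spare.
\end{lemma}
\begin{proof}
Matched nodes broadcast their matched tokens, and nodes outside $Y$
broadcast their spares.  In the adversary's graph, let $u_0,\dots,u_p$
be a shortest path from $V \setminus Y$ to the set of unmatched nodes
of $Y$.  Its inner nodes are matched.  For $i = 1,\dots,p$, rematch
$u_i$ to the token that it has just received from $u_{i-1}$.
\end{proof}

\begin{lemma}
\label{lem:greedy}
Let $A$ be a set of matched nodes whose matched tokens have at most $h$
holders each in $A$.  Then there is a ladder of length at least $|A|/h$
with nodes in $A$.
\end{lemma}
\begin{proof}
While some node of $A$ holds no token of the ladder, append it with its
matched token.  Each step rules out at most $h$ nodes of $A$.
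\end{proof}

\subsection{An $O(nk/\log k + k\sqrt n)$ round algorithm}
\label{sec:plain}
We show that a large set of unfinished tokens either contains a long
ladder, or contains many tokens that are all missing from one large set
of nodes.  In the second case we can build ladders as fast as the
adversary destroys them.  We treat this case first.

\begin{lemma}
\label{lem:episode}
Let $m \ge 2$ be an integer, $X$ a set of tokens, and $Y \subsetneq V$
a set of at least $m^2$ nodes.  Suppose that no node of $Y$ holds a
token of $X$, and that every other node holds at least $2m^2$ tokens of
$X$.  Then there is a procedure that stops after some number $r \ge 1$
of rounds, having made progress at least $rm/3$.
\end{lemma}
\begin{proof}
We keep a matching between $Y$ and $X$, initially empty.  After each
round we {\em discard}\/ from the matching every pair whose token has
at least $m$ holders in $Y$.  We stop when at least $m^2$ tokens have
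been discarded.

If the matching has fewer than $m^2$ pairs, we run a shift round with
spares from $X$ that are neither matched nor discarded.  These exist
because fewer than $2m^2$ tokens are excluded.  If the matching has
$m^2$ pairs, Lemma~\ref{lem:greedy} gives a ladder of length at least
$m^2/(m-1) > m+1$.  We then run a priority round with $W = V$, which
makes progress at least $m$.  The procedure stops, since there are at
most $2m^2$ shift rounds and the total progress is bounded.

Let $P$ be the progress and $d \ge m^2$ the number of discarded tokens.
Each of these tokens has gained $m$ holders, so $d \le P/m$.  There
were at most $d + m^2 \le 2P/m$ shift rounds and at most $P/m$ priority
rounds.
\end{proof}

\begin{lemma}
\label{lem:dichotomy}
Let $m \ge 2$ be an integer, $d \ge 2m^2$, and $\eps = d/(2n)$.  Suppose
that at least $4m^2\eps^{-m}$ tokens are each missing at $d$ or more
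nodes.  Then there is a procedure that stops after some number
$r \ge 1$ of rounds, having made progress at least $rm/3$.
\end{lemma}
\begin{proof}
Let $X$ be the set of these tokens, and note that $\eps \le 1/2$.
While some node $u$ holds a token $z \in X$ and misses at least
$\eps|X|$ tokens of $X$, record $(u,z)$ and replace $X$ by the subset
that $u$ misses.  The recorded pairs, in reverse order, form a ladder.
If there are at least $m+1$ of them, one priority round makes progress
at least $m$.

Otherwise the process ends with $|X| \ge 4m^2$.  Let $Y$ be the set of
nodes that hold no token of $X$; clearly $Y \ne V$.  Every other node
misses fewer than $\eps|X|$ tokens of $X$, and so holds at least $2m^2$
of them.  Counting the missing pairs gives
$d|X| \le |Y||X| + n\eps|X|$.  Hence $|Y| \ge d/2 \ge m^2$, and
Lemma~\ref{lem:episode} applies.
\end{proof}

\begin{algorithm}[ht]
\caption{$O(nk/\log k + k\sqrt n)$ round algorithm}
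\label{alg:main}
\begin{algorithmic}[1]
\FOR{$j = 1,\dots,\lceil\log n\rceil$}
\STATE Let $d_j = n/2^j$,
  $\mu_j = \min\{\sqrt{d_j/2},\ (\log k)/(2j+8)\}$, and
  $m = \lfloor\mu_j\rfloor$.
\STATE Call a token {\em active}\/ as long as it is missing at $d_j$ or
  more nodes.
\WHILE{$m \ge 2$ and more than $\sqrt k$ tokens are active}
\STATE Run the procedure of Lemma~\ref{lem:dichotomy} with $d = d_j$.
\ENDWHILE
\STATE Flood the active tokens one at a time.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Algorithm~\ref{alg:main} is a deterministic polynomial-time centralized
algorithm that solves $k$-gossip from any initial distribution in
$O(nk/\log k + k\sqrt n)$ rounds against a strong adversary.
\end{theorem}
\begin{proof}
In phase $j$ we have $\eps = 2^{-(j+1)}$.  Lemma~\ref{lem:dichotomy}
applies because $d_j \ge 2m^2$ and
$4m^2\eps^{-m} \le 2^{(j+4)m} \le \sqrt k$.  After the phase every
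token is missing at fewer than $d_j$ nodes.  The last phase has
$d_j \le 1$, so the algorithm is correct.  All its steps are greedy
choices or shortest path computations.

At the start of phase $j$ every token is missing at fewer than $2d_j$
nodes.  So the phase makes progress at most $2d_jk$, and flooding one
token takes at most $2d_j$ rounds.  If $m \ge 2$, the phase takes at
most $6d_jk/m + 2d_j\sqrt k$ rounds.  Otherwise $\mu_j < 2$, and it
takes at most $2d_jk$ rounds.  Both quantities are at most
$12d_jk/\mu_j + 2d_j\sqrt k$.  The total is at most
\[ 12k\sum_{j \ge 1}\left(\sqrt{2d_j} + \frac{(2j+8)d_j}{\log k}\right)
   + 2n\sqrt k = O\left(k\sqrt n + \frac{nk}{\log k}\right). \qedhere \]
\end{proof}

\subsection{An $O(n + k\sqrt n\log n)$ round algorithm with source coding}
\label{sec:coded}
A coding source never runs out of spares, so ladders are easy to build.
The difficulty is that the adversary may direct all the progress to
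nodes that already have enough tokens.  We prevent this through the
choice of $W$ in Lemma~\ref{lem:priority}.  Call a node {\em
unfinished}\/ if it holds fewer than $k$ tokens, and let
$K = 4k\ln(4n)$.

\begin{lemma}
\label{lem:sample}
At any time there is a set $W \subseteq V \setminus \{s\}$ that
contains at least half of the unfinished nodes and no node with $K$ or
more tokens, such that every node outside $W$ holds a token not held in
$W$.
\end{lemma}
\begin{proof}
Select each token sent so far independently with probability $1/(4k)$.
Let $W$ be the set of nodes other than $s$ that hold no selected token.
The last condition holds, since $s$ has a token that was never sent.
An unfinished node lies outside $W$ with probability at most $1/4$.  By
Markov's inequality, the first condition fails with probability at most
$1/2$.  The second fails with probability at most
$ne^{-K/(4k)} = 1/4$.
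\end{proof}

\begin{theorem}
\label{thm:coded}
With source coding, a deterministic centralized algorithm in which all
nodes other than $s$ only forward delivers $k$ distinct tokens to every
node in $O(n + k\sqrt n\log n)$ rounds against a strong adversary.
\end{theorem}
\begin{proof}
For $n < 64$ we flood $k$ tokens, so let $n \ge 64$.  A phase starts
with a set $U$ of $t$ unfinished nodes and ends when at most $t/2$ are
left.  There are at most $1 + \log n$ phases.  A node {\em counts}\/
the first $k$ distinct tokens that it ever receives, with ties broken
arbitrarily.  A token is {\em heavy}\/ if at least $t/\sqrt n$ nodes of
$U$ count it.  At most $k\sqrt n$ tokens are ever heavy in one phase.

We keep one matching on $V \setminus \{s\}$ through all the phases, and
before each round we delete its heavy tokens.  If some node other than
$s$ is unmatched, we run a shift round whose spare has never been sent.
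A deleted token never returns to the matching.  So there are at most
$n + k\sqrt n(1 + \log n)$ shift rounds.

If all these nodes are matched, take $W$ from Lemma~\ref{lem:sample}.
Let $A$ be its set of unfinished nodes, so that $|A| \ge t/4$.  An
unfinished node counts all its tokens, and hence every matched token
has fewer than $t/\sqrt n$ holders in $A$.  Lemma~\ref{lem:greedy}
gives a ladder of length at least $\sqrt n/4$ with nodes in $W$.  We
run a priority round, which makes progress at least
$g = \lceil\sqrt n/8\rceil$ at nodes that held fewer than $K$ tokens.
Charge the round to $g$ of the new pairs.  A node is charged fewer than
$K$ times before the last round that charges it, and at most $g$ times
in that round.  So there are at most
$n(K+g)/g = O(n + k\sqrt n\log n)$ priority rounds.
\end{proof}

The source uses at most one new token per round, so a Reed--Solomon
code with symbols of $O(\log(nk))$ bits provides a sufficient supply.

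\subsection{An $O((nk/\log k + k)\log^6 n)$ round algorithm with two tokens per message}
\label{sec:two}
The adversary of Section~\ref{sec:lower} succeeds because it may enter
each set $P_a$ through a port of its own choice.  We use the second
token to make this choice costly.

We measure the value of a token by a function
$\phi : 2^V \to \mathbb R$ that is nondecreasing under inclusion.
Later $\phi$ will come from queue lengths, but for now it is arbitrary.
For $\rho \ge 0$, a {\em $\rho$-ladder}\/ of length $m \ge 1$ consists
of distinct nodes $y_1,\dots,y_m$ and sets $S_0,\dots,S_m$ such that
$S_m = V$, $y_i \in S_i$ for $i \ge 1$, and
\begin{equation}
\label{eq:ladder}
\phi(S_i \cup N) \ge \phi(S_i) + \rho|N|
\quad\text{for all $0 \le i < m$ and } N \subseteq \{y_{i+1},\dots,y_m\}.
\end{equation}
Its {\em weight}\/ is $m\rho$.  Let $\gamma$ be the largest weight over
all $\rho$ and $m$, and let $\ell = \lfloor\log n\rfloor + 1$.  We first
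show that $\gamma$ is large, and then that one round can gain a
constant fraction of it.

\begin{lemma}
\label{lem:weight}
$\phi(V) - \phi(\emptyset) \le 6\ell^5\gamma$.
\end{lemma}
\begin{proof}
The case $m = 1$ of the definition shows that
$\phi(S+y) - \phi(S) \le \gamma$ for all $S$ and $y$.  So we may assume
$\gamma > 0$.  Let $D = 4\ell^3$ and $\eta = 1/(2\ell)$.  We claim that
for all $j \ge 0$ and all $B, Y \subseteq V$ with $1 \le |Y| \le 2^j$,
there is a set $Z \subseteq Y$ with
\[ |Z| \ge (1 - j\eta)|Y| \quad\text{and}\quad
   \phi(B \cup Z) \le \phi(B) + (j+1)D\gamma. \]
For $j = 0$ take $Z = Y$.  Let $j \ge 1$, $t = |Y|$, and
$\rho = D\gamma/t$.  Call $Z \subseteq Y$ {\em stable}\/ if
$\phi(B \cup Z \cup N) \ge \phi(B \cup Z) + \rho|N|$ for all
$N \subseteq Y \setminus Z$.

Suppose that the stable sets shatter $\{y_1,\dots,y_m\}$.  Choose a
stable $Z_0$ disjoint from this set, and stable sets $Z_i$ that meet it
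exactly in $y_i$.  The sets $S_i = B \cup Z_i$ for $i < m$, with
$S_m = V$, form a $\rho$-ladder.  Hence $m \le t/D$.  By the
Sauer--Shelah lemma there are at most
$(t+1)^{t/D} \le 2^{t/(4\ell^2)}$ stable sets.

Let $Y'$ be a random subset of $Y$ of size
$h = \lceil t/2\rceil \le 2^{j-1}$.  A fixed $Z$ satisfies
$|Z \cap Y'|/h \ge |Z|/t + \eta$ with probability at most
$e^{-t/(4\ell^2)}$.  So we can fix $Y'$ such that no stable set does.
Apply the induction hypothesis to $B$ and $Y'$, obtaining $Z'$.  Among
the sets $Z$ with $Z' \subseteq Z \subseteq Y$, take one that minimizes
$\phi(B \cup Z) - \rho|Z|$.  By minimality, $Z$ is stable and
\[ \phi(B \cup Z) \le \phi(B \cup Z') + \rho t \le \phi(B) + (j+1)D\gamma. \]
By the choice of $Y'$, we have $|Z|/t \ge |Z'|/h - \eta \ge 1 - j\eta$.
This proves the claim.

Now start with $B = \emptyset$.  While $B \ne V$, apply the claim with
$j = \ell$ and $Y = V \setminus B$, and add $Z$ to $B$.  Each step at
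least halves $|V \setminus B|$, and $n < 2^\ell$, so there are at most
$\ell$ steps.  Thus
$\phi(V) - \phi(\emptyset) \le \ell(\ell+1)D\gamma \le 6\ell^5\gamma$.
\end{proof}

Given a graph, let $N(v)$ be the set of neighbors of $v$.  A {\em
request}\/ is a pair $(v,A)$ with $v \in A \subseteq V$.  Its {\em
gain}\/ is $\phi(A \cup N(v)) - \phi(A)$, which is nonnegative.

\begin{lemma}
\label{lem:gain}
Suppose that some node $s$ satisfies $\phi(S+s) = \phi(S)$ for all $S$.
Then we can choose two requests $(v,A_v)$ and $(v,B_v)$ for each node
$v$ so that, in every connected graph on $V$, the total gain is at
least $\gamma/6$.
\end{lemma}
\begin{proof}
We may assume $\gamma > 0$.  Take a $\rho$-ladder of weight
$m\rho = \gamma$, let $\theta = \rho/3$, and define
\[ f_i(v) = \phi(S_i + v) - \phi(S_i) \quad (i \ge 0), \qquad
   \pi_i(v) = \max_{S \ni v}\,\bigl(\phi(S + y_i) - \phi(S)\bigr) \quad (i \ge 1). \]
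The {\em class}\/ of $v$ is the least $i$ with $f_i(v) \le \theta$.  It
exists because $S_m = V$.  Node $s$ has class $0$, and
by~\eqref{eq:ladder} node $y_i$ has class $i$.  For $v$ of class $i$,
let $A_v = S_i + v$.  If $i \ge 1$, let $B_v$ attain the maximum in
$\pi_i(v)$; otherwise let $B_v = V$.

Fix a connected graph, and let $\alpha_v$ and $\beta_v$ be the gains of
$(v,A_v)$ and $(v,B_v)$.  If $v$ has class $i \ge 1$ and $u \in N(v)$,
then
\begin{equation}
\label{eq:edge}
\alpha_v \ge f_i(u) - f_i(v) \quad\text{and}\quad
\beta_v \ge \pi_i(v) - \pi_i(u).
\end{equation}
The first inequality follows from monotonicity.  The second holds
because
\[ \pi_i(u) \ge \phi(B_v + u + y_i) - \phi(B_v + u)
   \ge \phi(B_v + y_i) - \phi(B_v) - \beta_v. \]

Call $i \in \{1,\dots,m\}$ {\em cheap}\/ if the requests of the nodes
of class $i$ have total gain at most $\theta$.  If at least $m/2$
indices are not cheap, the total gain is at least
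$\theta m/2 = \gamma/6$.  So assume that at least $m/2$ are cheap.

For a cheap $i$, follow a simple path from $y_i$ to $s$.  Let $w_i$ be
its first node outside class $i$, and let $p_i$ be the node before it.
Recall that $f_i(y_i) = \pi_i(y_i) = 0$.  Summing the first inequality
of~\eqref{eq:edge} along the path from $y_i$ to $w_i$ gives
$f_i(w_i) \le \theta$, so the class of $w_i$ is less than $i$.  Summing
the second from $p_i$ back to $y_i$ gives $\pi_i(p_i) \le \theta$.
That is, adding $y_i$ to any set that contains $p_i$ raises $\phi$ by
at most $\theta$.

Now let $w$ be a node of class $j$ for which the set $I$ of cheap
indices $i$ with $w_i = w$ is nonempty.  Every $i \in I$ satisfies
$i > j$ and $p_i \in N(w)$.  Adding the nodes $y_i$, $i \in I$, to
$A_w \cup N(w)$ one at a time and using~\eqref{eq:ladder}, we get
\[ \phi(A_w \cup N(w)) + \theta|I|
   \ge \phi(S_j \cup \{y_i : i \in I\}) \ge \phi(S_j) + 3\theta|I|. \]
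Since $\phi(A_w) \le \phi(S_j) + \theta$, it follows that
$\alpha_w \ge \theta|I|$.  Summing over $w$ gives a total gain of at
least $\theta m/2 = \gamma/6$.
\end{proof}

We now turn these gains into progress.  Let $M = 1440\,n^2\ell^5$ and
$L_m = 2n^m(M+2n)$.

\begin{lemma}
\label{lem:batch}
Suppose that $L_m$ tokens have the same set $R$ of holders, where
$1 \le m \le n - |R|$.  With two tokens per message, one can make
progress at least $mL_m/2$ in $O(L_m\log^5 n)$ rounds.
\end{lemma}
\begin{proof}
Each of these tokens carries a {\em label}, which is a set of its
holders that contains $R$.  Initially every label is $R$.  Let $q_S$ be
the number of tokens with label $S$.  A label $S$ is {\em final}\/ if
$|S \setminus R| \ge m$, and {\em inner}\/ if it is neither final nor
$R$.  Its {\em height}\/ $h(S)$ is $M$ if $S = R$, is $q_S$ if $S$ is
inner, and is $0$ if $S$ is final.  As long as $q_R \ge 2n$ we run the
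following round, with all heights taken at its start.  Put
\[ \phi(S) = -\min\{h(S') : R \subseteq S' \subseteq S \cup R\}. \]
This function is nondecreasing and does not depend on the nodes of $R$.
Also $\phi(\emptyset) = -M$ and $\phi(V) = 0$.  By
Lemmas~\ref{lem:weight} and~\ref{lem:gain}, there are two requests per
node whose total gain is at least $M/(36\ell^5) = 40n^2$ in every
connected graph.  We add $R$ to the set of each request, which changes
no gain.

A request $(v,A)$ with $h(A) < 2n$ is dropped.  Its gain is at most
$-\phi(A) \le h(A) < 2n$, so the remaining requests gain at least
$36n^2$.  For each remaining request $(v,A)$, node $v$ broadcasts a
token with label $A$.  Since $q_A \ge 2n$, we can use different tokens
for different requests.  After the round, this token takes a label $A'$
of least height with $R \subseteq A' \subseteq A \cup N(v)$.  Then
$h(A) - h(A')$ is at least the gain of the request.

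Consider the potential $\Psi = 2Mq_R + \sum_{S \text{ inner}} q_S^2$.
The changes $\delta_S$ of the numbers $q_S$ in one round satisfy
$\sum_S |\delta_S| \le 4n$.  So $\Psi$ changes by
\begin{equation}
\label{eq:drift}
-2\sum\bigl(h(A) - h(A')\bigr) + \sum_{S \text{ inner}}\delta_S^2
\;\le\; -72n^2 + 16n^2,
\end{equation}
where the first sum is over the tokens broadcast.  Since $\Psi$ starts
at $2ML_m$ and is never negative, we stop after $O(L_m\ell^5)$ rounds.

A token only moves to a label of height at most $h(R) = M$.  So
$q_S \le M + 2n$ for every inner label at all times.  At the end
$q_R < 2n$, and at most $n^m$ labels are not final.  Hence at least
$L_m/2$ tokens have final labels, and each of them has gained at least
$m$ holders.
\end{proof}

\begin{theorem}
\label{thm:two}
With two tokens per message, a deterministic centralized
token-forwarding algorithm solves $k$-gossip from any initial
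distribution in $O((nk/\log k + k)\log^6 n)$ rounds against a strong
adversary.
\end{theorem}
\begin{proof}
Fix an absolute constant $C$ such that $L_m(n+1)^m \le n^{Cm/2}$ for
all $n \ge 2$ and $m \ge 1$.  We use the phases of
Algorithm~\ref{alg:main}, now with
$\mu_j = \min\{d_j,\ \log k/(C\log n)\}$ and $m = \lfloor\mu_j\rfloor$.
The inner loop runs while $m \ge 1$ and more than $\sqrt k$ tokens are
active.  In that case $\sqrt k \ge L_m(n+1)^m$.

If $L_m$ active tokens have the same holders, the loop applies
Lemma~\ref{lem:batch}.  Otherwise there are more than $(n+1)^m$
distinct sets of holders, and these shatter a set of $m+1$ nodes.  Each
node of this set holds a token that the other $m$ do not.  This gives a
ladder of length $m+1$, and the loop runs a priority round.  In both
cases the average progress per round is $\Omega(m/\log^5 n)$.

As in Theorem~\ref{thm:upper}, phase $j$ takes
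$O((d_jk/\mu_j)\log^5 n + d_j\sqrt k)$ rounds, also when $m = 0$.  The
theorem follows because $\sum_j d_j/\mu_j = O(\log n + n\log n/\log k)$.
\end{proof}

\begin{corollary}
\label{cor:variants}
With messages the size of one token, a centralized algorithm achieves
the bound of Theorem~\ref{thm:two} in each of these settings:
(i) against a strong adversary, if tokens may be cut in half and a
message may carry any two halves; (ii) against a strong adversary
restricted to $2$-interval connected networks; (iii) in expectation,
against a weak adversary.
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:two} to the $2k$ halves.  For (ii),
send the two tokens of each message in consecutive rounds, and use the
common connected subgraph as the graph of the simulated round.
Deliveries along other edges only add to the progress.

For (iii), only Lemma~\ref{lem:batch} needs a change.  Each node tosses
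a fair coin to pick one of its two requests, and serves it unless it
was dropped.  Given the past, the graph is independent of these coins.
So the first term of~\eqref{eq:drift} is halved in expectation, and the
expected change of $\Psi$ is at most $-20n^2$.  The expected number of
rounds is still $O(L_m\log^5 n)$, and the guarantee on the progress is
unchanged.
\end{proof}

Finally, central control can be replaced by control messages when there
are enough tokens.

\begin{corollary}
\label{cor:dist}
Let $k \ge n^2$.  Suppose that the nodes are numbered $1,\dots,n$, that
they know $n$ and the initial distribution, and that a message may
carry $\mathrm{poly}(n)$ bits besides its tokens.  Then deterministic
distributed algorithms achieve the bounds of Theorems~\ref{thm:upper}
and~\ref{thm:two}.
\end{corollary}
\begin{proof}
Split the tokens into $n$ groups of nearly equal size, and serve group
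$i$ in the rounds congruent to $i$ modulo $n$.  Each message names its
sender and lists the edges of the last $n$ rounds that the sender knows
of.  The ends of an edge of round $r$ learn of it in that round, so all
nodes know the graph of round $r$ before round $r+n$.  Every node can
therefore simulate the centralized algorithm of each group.  The total
time is at most $n$ times the bound for $\lceil k/n\rceil$ tokens, and
$\log(k/n) \ge \frac12\log k$.
\end{proof}

\section{Conclusion and open questions}
We showed that, against a strong adversary, token forwarding costs
between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n)$ rounds per token in
the limit, and we determined its complexity within a logarithmic factor
for every $k \ge n$.  An erasure code at the source brings this rate
within reach of short streams, up to a logarithmic factor, but does not
change its exponent.  A second token per message lowers the limiting
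cost to $O(\log^6 n)$.

Several questions remain.  A factor of $\log n$ separates our two main
bounds.  Lemma~\ref{lem:tournament} is tight up to a constant for
random tournaments~\cite{erdos}, so closing the gap needs a different
adversary or a better algorithm.  Our distributed algorithms use long
control messages, and we do not know what is possible with short ones.
Finally, without source coding, exponentially many tokens are needed to
approach the limiting rates against a strong adversary, but we know of
no such obstacle for a weak adversary.  Do polynomially many tokens
suffice for a polylogarithmic cost per token in that case?

\end{document}
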